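\documentclass[a4paper,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fq}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Adaptive Generalization via Erasure Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sibson's $\alpha$-Mutual Information controls the probability of overfitting and survives post-processing, but it does not add up over a sequence of analyses. This work introduces erasure leakage, a relaxation of Maximal Leakage that is robust to post-processing, composes adaptively and bounds Sibson's information for independent records. As a consequence, Sibson's information composes for arbitrary pure differentially private algorithms once each of them is run with a random part of the sample erased. The measure is then used to determine the sample complexity of adaptive data analysis for low-sensitivity queries. Answering $k$ such queries with error $\eta$ takes $\Theta(\sqrt{k}/\eta^2)$ samples, with no logarithmic factor, for every fixed failure probability $\delta\le1/3$ and also for $\delta$ as small as $e^{-\eta\sqrt{k}}$. The best previous upper bound grew like $\sqrt{k\log(1/\delta)}$. The lower bound holds for all algorithms and improves the previous one by a factor $1/\eta$. It shows that the recent $\tilde O(\sqrt k/\eta+1/\eta^2)$ bound for statistical queries cannot be extended to low-sensitivity queries. Matching bounds on the expected error are also given.
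\end{abstract}

\section{Introduction}
Let $S$ be a sample of $n$ independent records and let $Y$ be the result of analyzing it. Let $E$ be an event involving both, such as overfitting, with fibers $E_y=\{s:(s,y)\in E\}$. Esposito, Gastpar and Issa \cite[Cor.~2]{EGI} proved that, for $\alpha>1$ and $\gamma=\alpha/(\alpha-1)$,
\begin{equation}\label{eq:EGI}
\Pm_{SY}(E)\le \Big(\sup_y \Pm_S(E_y)\Big)^{1/\gamma}\exp\big(I_\alpha(S;Y)/\gamma\big),
\end{equation}
where $I_\alpha$ is Sibson's mutual information. For the $0$-$1$ loss, error $\eta$ and failure probability $\delta$, this gives the sample size
\begin{equation}\label{eq:shape}
\big(I_\alpha(S;Y)+\log 2+\gamma\log(1/\delta)\big)/(2\eta^2).
\end{equation}
To use \eqref{eq:shape} when a sample is reused, one has to bound $I_\alpha$ for a sequence of adaptively chosen analyses. This was left open in \cite{EGI}. Conditional versions of $I_\alpha$ were proposed later \cite{condSibson}, but the values of the single steps cannot simply be added (Proposition~\ref{prop:fail}). The endpoint $\alpha=\infty$, maximal leakage, does compose \cite{ITW2019}. However, it can charge order $n\epsilon$ for an $\epsilon$-differentially private step whose Shannon information is of order $n\epsilon^2$.

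We give a measure that composes, bounds $I_\alpha$, and has the quadratic cost. It compares an algorithm with the geometric mean of algorithms that each miss a random part of the sample.

Our main application is the problem of answering $k$ adaptively chosen queries of sensitivity $1/n$, posed by Bassily et al.\ \cite{BNSSSU} as an extension of the statistical queries of Dwork et al.\ \cite{DFHPRR}. The best upper bound, due to Dagan and Kur \cite{DK}, is $O(\sqrt{k\log(1/\eta\delta)}/\eta^2)$ samples for $\delta$ not too small. The best lower bound in $k$ and $\eta$ is $\Omega(\sqrt k/\eta+1/\eta^2)$ \cite{HU,SU,BNSSSU}. Nissim et al.\ \cite{NSSSU} proved $\Omega(\sqrt k/\eta^2)$ for algorithms whose generalization is robust to post-processing. That restriction matters, since Gribelyuk et al.\ \cite{Grib} recently answered statistical queries with $\tilde O(\sqrt k/\eta+1/\eta^2)$ samples. For low-sensitivity queries we prove that the sample complexity $n^\ast$ satisfies
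\begin{equation}\label{eq:headline}
\frac{\sqrt k+\log(1/\delta)}{\eta^2}\;\lesssim\; n^\ast\;\lesssim\;\frac{\sqrt k}{\eta^2}+\frac{\log(1/\delta)}{\eta^3},
\end{equation}
and that $n^\ast\asymp\sqrt k/\eta^2$ for fixed $\delta$. The upper bound is an instance of \eqref{eq:shape} with $\gamma$ of order $1/\eta$. The two sides of \eqref{eq:headline} match when $\delta\ge e^{-\eta\sqrt k}$, and for all $k,\delta$ when $\eta$ is fixed. When $\eta\to0$ and $\delta$ is smaller than this, we do not know the right power of $\eta$ in the last term.

Conditioning on all records but one is an established way to bound Shannon's information, through erasure mutual information \cite{RRTWX} or average leave-one-out KL stability \cite{FS}. Our measure is a pointwise version of that idea with many erasures, and Finner's inequality \cite{Finner} turns it into exponential tails. Blanc \cite{Blanc} used subsampling for adaptive analysis in another regime, with small subsamples and few output bits. Bounded noise was brought to this problem in \cite{DK}. Our converse starts from the fingerprinting attack of \cite{SU,NSSSU}. Its new step uses secret sharing \cite{Shamir} to turn overfitting into a wrong answer.

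\section{Background And Definitions}
\subsection{Sibson's $\alpha$-Mutual Information}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and records lie in a measurable space $\Z$. A \emph{mechanism} is a Markov kernel from $\Z^n$ to an output space, given by a jointly measurable density $W(y|s)$ with respect to a $\sigma$-finite measure $dy$.

\begin{dfn}
If $Y$ is the output of $W$ on $S$ and $1<\alpha<\infty$, then
\begin{equation}\label{eq:sibson}
I_\alpha(S;Y)=\gamma\log\int\big(\E[W(y|S)^\alpha]\big)^{1/\alpha}\,dy .
\end{equation}
\end{dfn}
This quantity is non-decreasing in $\alpha$, is at least $I(S;Y)$, and satisfies the data processing inequality \cite{Verdu}. Inequality \eqref{eq:EGI} is H\"older's inequality applied for each $y$. The maximal leakage of $W$, for the worst input law, is $\log\int\sup_sW(y|s)\,dy$ \cite{IWK}.

We need two classical inequalities for independent variables $Z_1,\dots,Z_n$. For $r\subseteq[n]$ write $s_r=(s_i)_{i\in r}$. Finner's inequality \cite{Finner} says that if $f_r\ge0$ and the weights $a_r>0$ satisfy $\sum_{r\ni i}a_r\le1$ for every $i$, then
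\begin{equation}\label{eq:finner}
\E\prod_r f_r(S_r)^{a_r}\le\prod_r\big(\E f_r(S_r)\big)^{a_r}.
\end{equation}
A function $g$ has \emph{sensitivity} $\Delta$ if changing one argument changes its value by at most $\Delta$. McDiarmid's inequality \cite{BLM} then gives, for all real $t$,
\begin{equation}\label{eq:mcd}
\log\E e^{t(g(S)-\E g(S))}\le t^2n\Delta^2/8,
\end{equation}
and so $\Pb(|g(S)-\E g(S)|>\eta)\le2e^{-2\eta^2/(n\Delta^2)}$.

\subsection{Adaptive Data Analysis}
A mechanism $A$ is \emph{$\epsilon$-differentially private} ($\epsilon$-DP) if $A(y|s)\le e^\epsilon A(y|s')$ whenever $s$ and $s'$ differ in one record.

A \emph{query} is a function $q:\Z^n\to\mathbb R$ of sensitivity $1/n$. Its population value is $q(\Pm)=\E q(S')$ with $S'\sim\Pm^n$. Averages of a $[0,1]$-valued function of one record are called statistical queries.

A curator holds $S\sim\Pm^n$ and does not know $\Pm$. In round $t=1,\dots,k$, an analyst chooses a query $q_t$ after seeing $Y_1,\dots,Y_{t-1}$, and the curator returns $Y_t$. The analyst may know $\Pm$. The curator sees each query in full, may keep a state, and has unlimited computing power.

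\begin{dfn}
A curator is $(\eta,\delta)$-accurate if, for every $\Pm$ and every analyst,
\[
\Pb\Big(\max_{t\le k}|Y_t-q_t(\Pm)|>\eta\Big)\le\delta .
\]
The sample complexity $n^\ast(k,\eta,\delta)$ is the least $n$ for which such a curator exists for every finite $\Z$.
\end{dfn}
Our upper bounds hold for arbitrary $\Z$.

\section{Main Results}
Let $R$ be a random subset of $[n]$ with law $p$, regarded as the set of records that are kept. We say that $R$ has \emph{erasure rate} $\theta$ if $\Pb(i\notin R)\ge\theta$ for every $i$. Products over $r$ range over the support of $p$.

\begin{dfn}
The \emph{erasure leakage} $\Le_R(W)$ is the infimum of the numbers $\lambda$ for which there are mechanisms $V_r$, each reading only $s_r$, such that
\begin{equation}\label{eq:def}
W(y|s)\le e^{\lambda}\prod_rV_r(y|s_r)^{p(r)}\qquad\text{for all }s,y.
\end{equation}
We call $(V_r)$ a witness for $\lambda$.
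\end{dfn}
No input distribution appears in this definition.

\begin{theorem}\label{thm:main}
Erasure leakage has the following properties.
\begin{enumerate}
\item It is at most the maximal leakage, with equality if $R=\emptyset$.
\item It does not increase when the output is passed through a kernel $K(y'|y)$.
\item Suppose that, for every history $y^{t-1}$, the mechanism $W_t(\cdot|s,y^{t-1})$ has a witness for $\lambda_t$, measurable in the history. Then the mechanism $W$ that outputs $(Y_1,\dots,Y_k)$ has $\Le_R(W)\le\sum_t\lambda_t$.
\item If the records are independent, $R$ has erasure rate $\theta\in(0,1)$ and $\alpha=1/(1-\theta)$, then
\begin{align}
I_\alpha(S;Y)&\le\Le_R(W)/\theta,\label{eq:Ibound}\\
\Pm_{SY}(E)&\le e^{\Le_R(W)}\Big(\sup_y\Pm_S(E_y)\Big)^{\theta}.\label{eq:Ebound}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
1) Take every $V_r$ proportional to $\sup_sW(y|s)$. If $R=\emptyset$, then \eqref{eq:def} reads $\sup_sW(y|s)\le e^\lambda V_\emptyset(y)$, and integrating gives the reverse inequality.

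2) Multiply \eqref{eq:def} by $K(y'|y)$ and integrate over $y$. Since $\sum_rp(r)=1$, H\"older's inequality bounds the result by
\[
e^\lambda\prod_r\Big(\int K(y'|y)V_r(y|s_r)\,dy\Big)^{p(r)}.
\]

3) Multiply the $k$ inequalities \eqref{eq:def}. For each $r$, the product $\prod_tV_{t,r}(y_t|s_r,y^{t-1})$ is a mechanism that reads only $s_r$.

4) The weights $a_r=\alpha p(r)$ satisfy $\sum_{r\ni i}a_r\le\alpha(1-\theta)=1$. By \eqref{eq:def}, \eqref{eq:finner} and the inequality of arithmetic and geometric means,
\begin{align*}
\big(\E[W(y|S)^\alpha]\big)^{1/\alpha}&\le e^\lambda\prod_r\big(\E V_r(y|S_r)\big)^{p(r)}\\
&\le e^\lambda\sum_rp(r)\,\E V_r(y|S_r).
\end{align*}
The right side integrates to $e^\lambda$. As $\gamma=1/\theta$, \eqref{eq:sibson} gives \eqref{eq:Ibound}, and \eqref{eq:EGI} gives \eqref{eq:Ebound}.
\end{proof}

To obtain mechanisms of small erasure leakage, we erase records before running them. From now on, $m\ge1$ is an integer, $J_1,\dots,J_m$ are independent and uniform in $[n]$, and
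\[
R=[n]\setminus\{J_1,\dots,J_m\}.
\]
Since $(1-1/n)^m\le e^{-m/n}\le n/(n+m)$, we may take
\begin{equation}\label{eq:rate}
\theta=\frac{m}{n+m},\qquad\alpha=1+\frac mn .
\end{equation}
Fix a default record $z_0\in\Z$, and let $s^R$ be $s$ with the records outside $R$ replaced by $z_0$. Changing one $J_\ell$ changes at most two records of $s^R$. So if $g$ has sensitivity $\Delta$, then \eqref{eq:mcd} applied to $J_1,\dots,J_m$ gives, for \emph{every} $s$,
\begin{equation}\label{eq:subg}
\log\E e^{t(g(s^R)-\E g(s^R))}\le t^2m\Delta^2/2 .
\end{equation}

\begin{theorem}\label{thm:dp}
Let $A$ be $\epsilon$-DP, and let $W$ draw $R$ and output $A(s^R)$. Then $\Le_R(W)\le m\epsilon^2/2$.
\end{theorem}
\begin{proof}
Fix $y$. Either $A(y|\cdot)$ vanishes identically, or $\log A(y|\cdot)$ has sensitivity $\epsilon$. In the second case, \eqref{eq:subg} with $t=1$ gives
\[
W(y|s)=\E A(y|s^R)\le e^{m\epsilon^2/2}\exp\big(\E\log A(y|s^R)\big).
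\]
Thus $V_r(y|s_r)=A(y|s^r)$ is a witness.
\end{proof}

Unbounded noise would cost logarithmic factors in the largest of $k$ errors. We therefore also treat the compactly supported density
\[
\varphi(v)=\tfrac{15}{16}(1-v^2)^2,\qquad|v|<1,
\]
whose Fisher information $\int\varphi'^2/\varphi$ equals $10$. A geometric mean of shifts of $\varphi$ vanishes as soon as one of the shifts does, so the witness has to be a slightly wider density.

\begin{lemma}\label{lem:noise}
For every $\sigma>0$ there is a density $\psi$ on $\mathbb R$ with the following property. If $\E e^{tD}\le e^{t^2\sigma^2/2}$ for all real $t$, then for all $u$,
\[
\E\varphi(u-D)\le e^{130\sigma^2}\exp\big(\E\log\psi(u-D)\big).
\]
\end{lemma}
\begin{proof}
The hypothesis implies $\E D=0$ and $\E D^2\le\sigma^2$. It also implies $\E D^4\le10\sigma^4$, by $\cosh(tD)\ge1+t^4D^4/24$ with $t^2=3/\sigma^2$.

Let $U=-\log\varphi$, equal to $+\infty$ outside $(-1,1)$. This function is convex, with
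\[
U'(v)=\frac{4v}{1-v^2},\qquad U''(v)=\frac{4(1+v^2)}{(1-v^2)^2}\le\frac4{(1-|v|)^2}.
\]
Put $\tau=11\sigma^2$ and
\[
U_\tau(u)=\min_v\Big\{U(v)+\frac{(u-v)^2}{2\tau}\Big\}.
\]
The map $v\mapsto v+\tau U'(v)$ is an increasing bijection from $(-1,1)$ to $\mathbb R$, and its inverse gives the minimizer. Given $u$, let $v$ be this minimizer, $\xi=U'(v)$ and $w=1-|v|$. Then $u=v+\tau\xi$ and $U_\tau(u)=U(v)+\tau\xi^2/2$. Changing variables from $u$ to $v$,
\begin{equation}\label{eq:mass}
\int e^{-U_\tau}\le\int\varphi\,(1+\tau U'')=1+110\sigma^2 .
\end{equation}

By convexity, $U(u-D)\ge U(v)+\tau\xi^2-\xi D$. Hence
\begin{equation}\label{eq:upper}
\E\varphi(u-D)\le\exp\big(-U_\tau(u)-5\sigma^2\xi^2\big).
\end{equation}

Next, for every real $d$,
\begin{equation}\label{eq:breg}
U_\tau(u-d)\le U_\tau(u)-\xi d+\frac{8d^2+2d^4/\tau}{w^2}.
\end{equation}
If $|d|\le w/2$, test the minimum at $v-d$ and use $U''\le16/w^2$ between $v$ and $v-d$. If $|d|>w/2$, test it at $v$. This gives $U_\tau(u)-\xi d+d^2/(2\tau)$, and $d^2\le4d^4/w^2$.

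Since $1/w\le1+|\xi|/2$, we have $1/w^2\le2+\xi^2/2$. Also $\E[8D^2+2D^4/\tau]\le10\sigma^2$. Averaging \eqref{eq:breg} therefore yields
\[
\E U_\tau(u-D)\le U_\tau(u)+20\sigma^2+5\sigma^2\xi^2 .
\]
With \eqref{eq:upper}, we get $\E\varphi(u-D)\le\exp(20\sigma^2-\E U_\tau(u-D))$. Take $\psi$ proportional to $e^{-U_\tau}$ and use \eqref{eq:mass}.
\end{proof}

\begin{theorem}\label{thm:noise}
Let $q$ have sensitivity $\Delta$ and let $\omega>0$. Let $W$ draw $R$ and an independent $N\sim\varphi$, and output $q(s^R)+\omega N$. Then $\Le_R(W)\le130\,m\Delta^2/\omega^2$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:noise} with $D=(q(s^R)-\E q(s^R))/\omega$ and $u=(y-\E q(s^R))/\omega$. By \eqref{eq:subg} we can take $\sigma^2=m\Delta^2/\omega^2$. The density $\psi$ depends only on $\sigma$, so
$V_r(y|s_r)=\omega^{-1}\psi\big((y-q(s^r))/\omega\big)$
is a witness.
\end{proof}

\section{Applications}
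In this section, every step draws its own independent copy of $R$. Combining Theorems~\ref{thm:main} and~\ref{thm:dp} with \eqref{eq:rate} gives a composition theorem for Sibson's information.

\begin{corollary}\label{cor:dp}
Let the records be independent. Let $A_1,\dots,A_k$ be chosen adaptively, with $A_t$ being $\epsilon_t$-DP for fixed numbers $\epsilon_t$, and run each on a freshly erased sample. Then, for $\alpha=1+m/n$, the transcript $Y$ satisfies
\[
I_\alpha(S;Y)\le\frac{\alpha n}2\sum_t\epsilon_t^2 .
\]
In particular, if $m=n$, then any query $q$ computed from $Y$ satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:dpgen}
|q(S)-q(\Pm)|\le\sqrt{\frac12\sum_t\epsilon_t^2+\frac{\log(2/\delta)}n}.
\end{equation}
\end{corollary}
\begin{proof}
The erasure leakage of the transcript is at most $\frac m2\sum_t\epsilon_t^2$, so the first claim is \eqref{eq:Ibound}. For the second, use \eqref{eq:Ebound} with $\theta=1/2$ and fibers of probability at most $2e^{-2n\eta^2}$.
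\end{proof}

The usual route, advanced composition followed by a transfer theorem \cite{BNSSSU}, multiplies $\sum_t\epsilon_t^2$ by $\log(1/\delta)$. The same factor appears when the max-information bound of \cite{RRST} is used. It is absent from \eqref{eq:dpgen}.

The erasures cannot be omitted from Corollary~\ref{cor:dp}. The next example shows this, in the spirit of the failures of composition found for other notions in \cite{RRST,NSSSU}.

\begin{proposition}\label{prop:fail}
Fix $1<\alpha<\infty$. For all large $n$ there are $k=O_\alpha(n)$ mechanisms on $\{-1,1\}^n$, each $(1/n)$-DP, with the following properties. Each has $I_\alpha\le\alpha\gamma/(8n)$ under every product law. When all are run independently on a uniform $S$, their joint output has $I_\alpha\ge0.3n$.
\end{proposition}
\begin{proof}
If $A$ is $(1/n)$-DP, then \eqref{eq:mcd} for $\log A(y|\cdot)$ and Jensen's inequality give $(\E[A(y|S)^\alpha])^{1/\alpha}\le e^{\alpha/(8n)}\E A(y|S)$. This proves the first claim.

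Let $H$ be the binary entropy function. Choose $\rho\in(0,1/4]$ with $\gamma H(2\rho)\le0.01$, and put $a=\lfloor\rho n\rfloor$. By the Gilbert--Varshamov bound, there is a code $C\subseteq\{-1,1\}^n$ of minimum distance at least $2a$ with $\Pb(S\in C)\ge e^{-nH(2\rho)}$. With $d_H$ the Hamming distance, define
\[
q_j(s)=\frac1n\sum_{c\in C}c_j\big(a-d_H(s,c)\big)_+,\qquad j\in[n].
\]
At most one codeword contributes at either of two neighbouring samples, so $q_j$ has sensitivity $1/n$. Release each $q_j(S)$ a total of $\lceil160/\rho^2\rceil$ times, with standard Laplace noise.

If $S\in C$, then $q_j(S)=aS_j/n$ and $a/n\ge\rho/2$. By Chebyshev's inequality, the sign of the sum of the $j$th group of answers differs from $S_j$ with probability at most $1/20$. Let $E$ be the event that at least $0.9n$ signs are right. Markov's inequality gives $\Pb(E)\ge\frac12e^{-nH(2\rho)}$, while all fibers of $E$ have probability at most $e^{-0.32n}$. By \eqref{eq:EGI}, $I_\alpha\ge0.31n-\gamma\log2$.
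\end{proof}

With $m=\lceil(\alpha-1)n\rceil$ erasures per step, the same mechanisms have $I_\alpha=O_\alpha(1)$ by Corollary~\ref{cor:dp}.

We now turn to answering queries. The \emph{erasing curator} has parameters $m\le n$ and $\omega>0$. In round $t$ it draws fresh $R_t$ and $N_t\sim\varphi$ and returns
\begin{equation}\label{eq:curator}
Y_t=q_t(S^{R_t})+\omega N_t .
\end{equation}
It evaluates each query once and keeps no state.

\begin{theorem}\label{thm:upper}
For the erasing curator and every analyst,
\begin{equation}\label{eq:Icur}
I_{1+m/n}(S;Y_1,\dots,Y_k)\le\frac{260\,k}{n\omega^2}.
\end{equation}
For $\eta,\delta\in(0,1)$, the choice $\omega=\eta/3$, $m=\lfloor\eta n/3\rfloor$ is $(\eta,\delta)$-accurate whenever
\[
n\ge160\max\Big\{\frac{\sqrt k}{\eta^2},\ \frac{\log(1/\delta)}{\eta^3}\Big\}.
\]
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:noise}, the transcript has erasure leakage at most $130km/(n^2\omega^2)$. (The analyst's coins can be included in the transcript at no cost.) Dividing by $\theta\ge m/(2n)$ gives \eqref{eq:Icur}.

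With probability one, $|Y_t-q_t(S)|\le m/n+\omega\le2\eta/3$ for every $t$. It remains to bound the probability of
\[
E=\Big\{\max_t|q_t(S)-q_t(\Pm)|>\eta/3\Big\}.
\]
Fix the analyst's coins, so that the queries are functions of the answers. Put $M=n\eta^2$. Each fiber of $E$ has probability at most $2ke^{-2M/9}$. By \eqref{eq:EGI} and \eqref{eq:Icur},
\[
\Pb(E)\le\exp\Big(-\theta\Big[\frac{2M}9-\frac{2340k}M-\log2k\Big]\Big).
\]
Since $M\ge160\sqrt k$ and $\log2k\le1.05\sqrt k$, the bracket is at least $M/9$. Since $m\ge\eta n/6$, we have $\theta\ge\eta/12$. So $\Pb(E)\le e^{-n\eta^3/108}\le\delta$.
\end{proof}

For instance, at fixed $\eta$ and $\delta=e^{-\sqrt k}$, the sample size is of order $k^{1/2}$, against $k^{3/4}$ in \cite{DK}. Table~\ref{tab} compares the known bounds.

\begin{table*}
\centering
\caption{Samples needed for $k$ adaptive queries, with error $\eta$ and failure probability $\delta$}
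\label{tab}
\begin{tabular}{llll}
\toprule
Source & Queries & Curators & Sample complexity\\
\midrule
Differential privacy \cite{DK} & low sensitivity & efficient, robust & $O\big(\sqrt{k\log(1/\eta\delta)}/\eta^2\big)$ for $\delta$ not too small\\
\addlinespace
Reweighting \cite{Grib} & statistical & unrestricted & $(\sqrt k/\eta+1/\eta^2)\,\mathrm{polylog}(k/\eta\delta)$\\
\addlinespace
Theorem~\ref{thm:upper} & low sensitivity & efficient, robust & $O\big(\sqrt k/\eta^2+\log(1/\delta)/\eta^3\big)$\\
\midrule
Fingerprinting \cite{SU,BNSSSU} & statistical & all & $\Omega(\sqrt k/\eta)$\\
\addlinespace
Fingerprinting \cite{NSSSU} & statistical & robust only & $\Omega(\sqrt k/\eta^2)$\\
\addlinespace
Theorem~\ref{thm:lower} & low sensitivity & all & $\Omega(\sqrt k/\eta^2)$\\
\bottomrule
\end{tabular}
\end{table*}

\section{A Converse for All Curators}
A curator that has let its sample be overfitted may still answer statistical queries correctly, by reweighting the records \cite{Grib}. Low-sensitivity queries leave no such way out. If the analyst finds a part of the population that is under-represented in the sample, it can hide the value of the next query in that part. A typical sample then contains enough shares to recover the value, and the curator's sample does not.

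We first record the classical bound for one query. For $\eta\le10^{-3}$, the laws Bernoulli$(1/2\pm3\eta/2)$ have divergence at most $20\eta^2$, and an accurate estimate of the mean distinguishes them. By the Pinsker and Bretagnolle--Huber inequalities, every $(\eta,\delta)$-accurate curator satisfies
\begin{equation}\label{eq:twopoint}
\delta\ge\max\Big\{\tfrac12\big(1-\sqrt{10n\eta^2}\big),\ \tfrac14e^{-20n\eta^2}\Big\}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\eta\le10^{-3}$ and $n\le10^{-9}\sqrt k/\eta^2$. There is a finite $\Z$ on which no curator is $(\eta,1/3)$-accurate for $k$ queries.
\end{theorem}
\begin{proof}
For $k\le10^5$ this follows from \eqref{eq:twopoint}. Otherwise put $T=k-1\ge10^5$ and $h=100\eta\le1/10$. Steps 1--4 adapt the attack of \cite{SU,NSSSU}, with one-time pads as in \cite{HU}. Step 5 exploits the set that they produce.

Let $\Fq$ be a finite field and call its $N$ nonzero elements \emph{labels}. The symbol $o(1)$ refers to $N\to\infty$ with $n,k,\eta$ fixed, and is uniform over curators. Let $\Z=(\Fq\setminus\{0\})\times\{0,1\}^T\times\Fq$. For each label $x$, draw independent uniform keys $\kappa_1(x),\dots,\kappa_T(x)\in\{0,1\}$ and $\kappa(x)\in\Fq$. The population $\Pm$ is uniform on the $N$ records
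\[
\big(x,\kappa_1(x),\dots,\kappa_T(x),\kappa(x)\big).
\]
The analyst knows all the keys. We bound the failure probability averaged over the keys, which suffices. The labels in $S$ are distinct with probability $1-o(1)$. We condition on this and on their set $X$.

\emph{Step 1: the first $T$ queries.}
The analyst keeps a score $u_t(x)$ for every label, starting from $u_0=0$. In round $t$, let
\[
A_t=\{x:|u_{t-1}(x)|\le10h\sqrt T\},\qquad f_t=|A_t|/N .
\]
The analyst draws $p_t$ from the density $\rho(p)=h^{-1}\varphi((p-\frac12)/h)$, and then independent bits $b_t(x)\sim\mathrm{Bernoulli}(p_t)$. Let $c_t(x)=b_t(x)\oplus\kappa_t(x)$. The query $q_t$ is the statistical query in which a record with label $x$ and $t$th key bit $j$ has value $\one\{x\in A_t\}(j\oplus c_t(x))$. Thus
\[
q_t(\Pm)=\frac1N\sum_{x\in A_t}b_t(x),
\]
which differs from $f_tp_t$ by more than $\eta/2$ with probability $o(1)$.

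Let $\hat p_t$ be the point of $[\frac12-h,\frac12+h]$ nearest to $Y_t/f_t$, or $\frac12$ if $f_t=0$. Put $e_t=\hat p_t-p_t$ and
\[
u_t(x)=u_{t-1}(x)+\one\{x\in A_t\}\,e_t\,(b_t(x)-p_t).
\]
A label that leaves $A_t$ never returns. As $|e_t|\le2h$, all scores satisfy $|u_t(x)|\le11h\sqrt T$.

Let $\F_{t-1}$ be generated by $S$, the curator's coins, and the variables $p_j,b_j,c_j,Y_j$ for $j<t$. For $x\notin X$, the entries $c_t(x)$ are uniform and independent of $(\F_{t-1},p_t,b_t)$. So, given $\F_{t-1}$, the answer $Y_t$ depends on $(p_t,b_t)$ only through the bits $b_t(x)$ with $x\in X\cap A_t$.

\emph{Step 2: labels outside the sample.}
For $x\notin X$, the last observation shows that $u_t(x)$ is a martingale whose increments have conditional variance at most $h^2$. The increments of different such labels are uncorrelated. By Kolmogorov's maximal inequality, $x$ ever leaves $A_t$ with probability at most $1/100$. By Markov's inequality,
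\begin{equation}\label{eq:active}
\Pb\Big(\min_tf_t<1/2\Big)\le1/50+o(1).
\end{equation}
By Chebyshev's inequality, $N^{-1}\sum_xu_T(x)\to0$ in probability.

\emph{Step 3: labels in the sample.}
Let $G_t=\sum_{x\in X\cap A_t}(b_t(x)-p_t)$, so that $\sum_{x\in X}u_T(x)=\sum_te_tG_t$. Write $\E_t$ for expectation given $\F_{t-1}$, and let $g(p)=\E_t[\hat p_t\mid p_t=p]$. Differentiating the Bernoulli likelihood gives
\[
\E_t[e_tG_t\mid p_t=p]=p(1-p)g'(p).
\]
Since $\rho$ vanishes at the ends of its support, integration by parts yields
\[
\E_t[e_tG_t]=\E[p_t(1-p_t)]-\int(g(p)-p)\big(p(1-p)\rho(p)\big)'dp .
\]
The first term is at least $0.24$. The function $(p(1-p)\rho)'/\rho$ has $L^2(\rho)$ norm at most $\sqrt{10}/(4h)+2h\le1/h$. Call round $t$ \emph{good} if $|e_t|\le3\eta$, and let $\pi_t$ be the probability, given $\F_{t-1}$, that it is not good. Then $(\E_te_t^2)^{1/2}\le3\eta+2h\sqrt{\pi_t}$, and Cauchy--Schwarz gives
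\begin{equation}\label{eq:fp}
\E_t[e_tG_t]\ge0.21-2\sqrt{\pi_t}\ge0.2-100\pi_t .
\end{equation}

The sum $\sum_t\pi_t\one\{\text{all rounds before $t$ are good}\}$ has mean at most $1$. So the probability that all rounds are good and $\sum_t\pi_t>T/1000$ is at most $1000/T\le1/100$.

Also $\E_t[e_t^2G_t^2]\le h^2n$. Hence the martingale sum $\sum_t(e_tG_t-\E_t[e_tG_t])$ is below $-T/20$ with probability at most $400h^2n/T\le1/100$.

Let $F$ be the event that one of the first $T$ answers has error larger than $\eta$. Round $t$ is good if its answer has error at most $\eta$, $f_t\ge1/2$ and $|q_t(\Pm)-f_tp_t|\le\eta/2$. Combining this with \eqref{eq:active} and \eqref{eq:fp},
\begin{equation}\label{eq:score}
\sum_{x\in X}u_T(x)\ge T/20
\end{equation}
outside $F$ and a further event of probability $4/100+o(1)$.

\emph{Step 4: an under-represented set.}
The analyst puts each label $x$ in a set $B$, independently, with probability
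\[
\frac12-\frac{u_T(x)}{22h\sqrt T}.
\]
By Step 2, $|B|/N\to1/2$ in probability. When \eqref{eq:score} holds, $|B\cap X|$ has conditional mean at most $n/2-D$, where $D=\sqrt T/(440h)$, and conditional variance at most $n/4$. The assumption on $n$ gives $D\ge8\eta n$ and $D^2\ge100n$. By Chebyshev's inequality, $|B\cap X|\le n/2-D/2$ except with probability $1/100$.

Set $d=\lfloor(\frac12-4\eta)n\rfloor$, and let $F'$ be the event that $F$ does not occur, $|B\cap X|\le d$ and $|B|/N\ge\frac12-\eta$. We have shown that
\begin{equation}\label{eq:Fprime}
\Pb(F')\ge1-\Pb(F)-1/20-o(1).
\end{equation}

\emph{Step 5: the last query.}
The analyst draws a uniform bit $\beta$ and a uniform polynomial $\Phi$ over $\Fq$ of degree at most $d$ with $\Phi(0)=\beta$. Let $c(x)=\Phi(x)+\kappa(x)$ for $x\in B$.

Say that a record with label $x$ and last coordinate $z$ \emph{agrees} with a polynomial $\Psi$ if $x\in B$ and $c(x)-z=\Psi(x)$. For $j\in\{0,1\}$, let $M_j(s)$ be the largest number of positions of $s$ that agree with a single $\Psi$ of degree at most $d$ with $\Psi(0)=j$. Each $M_j$ has sensitivity $1$, so
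\[
q_k=\frac{M_1-M_0}{2n}
\]
is a query. It is determined by $B$ and $c$.

Consider a fresh sample $S'\sim\Pm^n$. All its records with labels in $B$ agree with $\Phi$, so $\E M_\beta(S')=n|B|/N$. A polynomial $\Psi$ with $\Psi(0)=1-\beta$ differs from $\Phi$, and so coincides with it on at most $d$ labels. Thus $M_{1-\beta}(S')\le d$ whenever the labels of $S'$ are distinct. On $F'$, for large $N$,
\[
(2\beta-1)\,q_k(\Pm)\ge\frac12\Big(\frac{|B|}N-\frac dn-\frac{n^2}N\Big)>\eta .
\]
An accurate last answer must therefore have the sign of $2\beta-1$.

Now condition on $\F_T$ and $B$, which determine $F'$. The keys $\kappa(x)$ for $x\notin X$ have not been used, so the corresponding entries of $c$ are uniform and independent of $\Phi$. On $F'$, the remaining entries reveal $\Phi$ on at most $d$ nonzero points, and those values are independent of $\beta$. So the curator's view is independent of $\beta$, and the last answer is wrong with conditional probability at least $1/2$.

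By \eqref{eq:Fprime}, the total failure probability is at least $\Pb(F)+\Pb(F')/2\ge0.475-o(1)$. This exceeds $1/3$ for large $N$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with \eqref{eq:twopoint}, give the following.

\begin{corollary}\label{cor:sc}
For $\eta\le10^{-3}$ and $\delta\le1/3$, the bounds \eqref{eq:headline} hold with absolute constants. In particular:
\begin{enumerate}
\item $n^\ast=\Theta(\sqrt k/\eta^2)$ whenever $e^{-\eta\sqrt k}\le\delta\le1/3$;
\item $n^\ast=\Theta(\sqrt k+\log(1/\delta))$ for every fixed $\eta$.
\end{enumerate}
\end{corollary}

\begin{remark}
Only the last query of the attack is not statistical. For $k\approx1/\eta^2$, statistical queries need $\tilde O(\eta^{-2})$ samples \cite{Grib}. Allowing a single low-sensitivity query at the end raises this to $\Omega(\eta^{-3})$.
\end{remark}

\section{Bounds on Expected Generalization Error}
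For fixed $\delta$ and $k\ll1/\eta^2$, the second term in Theorem~\ref{thm:upper} is not needed. This follows from a bound on the expected error, obtained by the argument of \cite{RZ,XR}.

\begin{lemma}\label{lem:exp}
If the queries $q_1,\dots,q_k$ are functions of $Y$, then
\[
\E\max_t|q_t(S)-q_t(\Pm)|\le\sqrt{\frac{I(S;Y)+\log2k}{2n}} .
\]
\end{lemma}
\begin{proof}
Call the maximum $g(S,Y)$. For fixed $y$ and $a>0$, \eqref{eq:mcd} gives $\E e^{ag(S,y)}\le2ke^{a^2/(8n)}$. By the Donsker--Varadhan inequality,
$a\,\E g(S,Y)\le I(S;Y)+\log2k+a^2/(8n)$.
Optimizing over $a$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:exp}
The erasing curator with $m=1$ and $\omega=(130k)^{1/4}/\sqrt n$ satisfies
\begin{equation}\label{eq:exp}
\E\max_{t\le k}|Y_t-q_t(\Pm)|\le9\,k^{1/4}/\sqrt n
\end{equation}
for every population and analyst. Conversely, there is an absolute $c>0$ such that, for $k\le n^2$ and a suitable finite $\Z$, every curator has expected maximal error at least $c\,k^{1/4}/\sqrt n$ for some population and analyst.
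\end{theorem}
\begin{proof}
Fix the analyst's coins. By \eqref{eq:Icur}, $I(S;Y)\le260k/(n\omega^2)$. By Lemma~\ref{lem:exp}, the left side of \eqref{eq:exp} is at most
\[
\omega+\frac1n+\frac{\sqrt{130k}}{n\omega}+\sqrt{\frac{\log2k}{2n}}\le\frac{9k^{1/4}}{\sqrt n}.
\]
For the converse, apply Theorem~\ref{thm:lower} with $\eta=10^{-5}k^{1/4}/\sqrt n$. The expected maximal error is then at least $\eta/3$.
\end{proof}

By Markov's inequality, \eqref{eq:exp} gives $n^\ast\le\lceil81\sqrt k/(\delta\eta)^2\rceil$. With Theorem~\ref{thm:lower}, this covers all values of $k$.

\begin{corollary}
For every fixed $\delta\in(0,1/3]$,
\[
n^\ast(k,\eta,\delta)=\Theta\big(\sqrt k/\eta^2\big),
\]
uniformly over $k\ge1$ and $\eta\le10^{-3}$.
\end{corollary}

\end{document}
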